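# On the Capacity of Private Computation of Sums and Monomials: Discrete Logarithms Versus Algebraic Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known large-field scheme for private monomial computation is derived with discrete logarithms, yet its answers are built by multiplication and division alone. We ask whether actually taking logarithms can increase the rate. Consider $n\ge2$ replicated noncolluding databases over $\mathbb F_q$, $q=p^k$, and a fixed candidate set of total rank $r$, made of integer linear forms in some messages and monomials in the others. As $p\to\infty$, the capacity converges to that of private information retrieval with $r$ messages. It is achieved by adding discrete logarithms to message values. We then consider algebraic schemes, whose answers are rational functions, with degree and subpacketization bounded as $p\to\infty$. Under a richness condition, which holds if each half of the candidate set has four pairwise nonproportional coefficient or exponent vectors in a plane, the best such schemes miss the capacity by $\Theta(n^{-r})$, even with ideal compression. For a basic set of monomials, we also determine which polynomials can be added at no cost to these schemes.

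## I. Introduction

In private computation (PC) [1], [2], a user downloads one of several functions of stored messages while hiding the choice from each database. Private information retrieval (PIR) is the case in which the functions are the messages themselves. For linear functions of rank $r$, Sun and Jafar [1] proved that the capacity equals the PIR capacity for $r$ messages [3].

Less is known for nonlinear functions. A general converse was given in [4], and its evaluation for quadratic monomials was studied in [5]. The general scheme of [6] meets it when the candidates are the messages and one further function, but for many high-entropy candidates its rate tends to $1-1/n$. Yakimenka, Lin, and Rosnes [7] showed that monomials over large fields attain the PIR capacity, under a condition on the characteristic. They use the discrete logarithm to turn monomials into linear functions. However, the logarithm appears only in the analysis: the answers themselves are monomials, followed by compression.

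In this work, we ask whether the logarithm can always be removed in this way. We let the user hide whether a sum or a product is wanted. For fixed integer linear forms and monomials in disjoint sets of messages, we show that the capacity converges to the PIR capacity as $p\to\infty$ (Theorem 1). Our main result is that, under a richness condition, schemes with rational answers of bounded degree and bounded subpacketization cannot approach it (Theorem 2). They lose at least an absolute constant fraction of its advantage over the elementary rate $1-1/n$, however large the two bounds are. For the same schemes, a polynomial can be added at no cost to a basic set of monomials if and only if it is a polynomial in one monomial (Theorem 3).

The closest phenomenon we know of is the insufficiency of linear network codes [8], where two parts of a network need different characteristics. Here the conflict is between the two groups of a single field, and it also excludes nonlinear answers. The discrete logarithm is known to have no low-degree approximation [9], but this says nothing about schemes that work in some other way. We therefore show that every nearly optimal algebraic scheme has a rigid structure, and then apply the Ax–Schanuel theorem [10].

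## II. Preliminaries

### A. General Definitions and Notation

We write $[a]=\{1,\dots,a\}$. Entropy $\mathrm H$ is measured in bits, and $\operatorname{dlog}:\mathbb F_q^*\to\{0,\dots,q-2\}$ is the logarithm to a fixed generator. Limits as $p\to\infty$ are uniform in $k$.

For subspaces $U,U'$, let $e(U,U')=\dim U/(U\cap U')$ and $\operatorname{dist}(U,U')=e(U,U')+e(U',U)$. The function $e$ satisfies the triangle inequality and is subadditive under sums and intersections. It does not increase under images or preimages by a linear map. When an error level $\eta$ is fixed, $U\lesssim U'$ means $e(U,U')=O(\eta)$, and $U\approx U'$ means $\operatorname{dist}(U,U')=O(\eta)$. Implied constants are absolute, except in asymptotics in $p$ or $q$.

We use two classical results.

*Ax–Schanuel theorem* [10, Thm. 3]. If holomorphic functions $u_1,\dots,u_\rho$ on a connected complex manifold are linearly independent over $\mathbb Q$ modulo constants, then
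$$\operatorname{trdeg}_{\mathbb C}\mathbb C(u_1,\dots,u_\rho,e^{u_1},\dots,e^{u_\rho})\ge\rho+\operatorname{rank}(du_1,\dots,du_\rho).$$

*Lefschetz principle* [11, Sec. 2.2]. A first-order sentence about fields that holds in $\mathbb C$ holds in all algebraically closed fields of large enough characteristic.

### B. Private Computation

We use the model of [7]. Each of $n\ge2$ databases stores independent uniform symbols $X_i^{(l)}\in\mathbb F_q$, for $i\in[f]$ and $l\in[\lambda]$. The demand $V\in[\mu]$ selects a public function, and the user wants
$$\Phi_V=\bigl(\varphi_V(X_1^{(l)},\dots,X_f^{(l)})\bigr)_{l\in[\lambda]}.$$
Queries are computed from $V$ and private randomness $R$, and each single query is independent of $V$. The answers $A_1,\dots,A_n$, together with $V$ and $R$, determine $\Phi_V$.

The rate is $\min_v\mathrm H(\Phi_v)/\Delta$, where $\Delta$ is the expected number of downloaded bits. Its supremum over all schemes and all $\lambda$ is $\mathsf C_{\rm PC}$. We put
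$$c_r=1+\frac1n+\dots+\frac1{n^{r-1}},\qquad \mathsf C_{\rm PIR}(n,r)=1/c_r .$$

A *mixed family* divides the messages into *additive* and *multiplicative* ones. Its candidates are linear forms in the additive messages, with a fixed integer coefficient matrix $\mathsf A$, and monomials in the multiplicative messages, with a fixed nonnegative integer exponent matrix $\mathsf B$. There are no zero rows, and one matrix may be empty. We pad all rows with zeros to vectors in $\mathbb Z^f$, identify candidates with rows, and set $r=\operatorname{rank}\mathsf A+\operatorname{rank}\mathsf B$, with ranks over $\mathbb Q$. For a set $F$ of rows, $F+a$ denotes $F\cup\{a\}$.

**Definition 1.** Let $G$ be a linearly independent set of rows, possibly empty. Four rows form a *line over $G$* if, modulo the span of $G$, they are pairwise independent and span a plane. A matrix is *rich* if four of its rows form a line over some set of its rows.

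For example, $X_1,X_2,X_1+X_2,X_1+2X_2$ form a line over the empty set, and so do $X_3,X_4,X_3X_4,X_3X_4^2$.

### C. Algebraic Schemes

**Definition 2.** A scheme is *algebraic of complexity $d$* if $\lambda\le d$ and the following holds. For each database and query, there is a list of at most $d$ rational functions of the stored symbols, with numerators and denominators of degree at most $d$. The values of these functions form the answer for all but a fraction $d/q$ of the message realizations.

The coefficients may be arbitrary elements of $\mathbb F_q$. The number of queries, the exceptional answers, and the decoder are unrestricted. We charge such a scheme only
$$\Delta=\max_v\mathrm H(A_1,\dots,A_n\mid V=v,R).$$
Our converse therefore also covers lossless compression of the answers, including compression across repetitions or with side information from other databases. The *algebraic capacity* is
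$$\mathsf C_{\rm alg}=\sup_d\ \limsup_{p\to\infty}\ \sup\{\text{rates of complexity-$d$ schemes over }\mathbb F_{p^k},\ k\ge1\}.$$

The schemes of [1] and [7] are algebraic. So is the following elementary scheme with $\lambda=n-1$. Database $n$ returns a uniformly random linear combination of all candidate values, and database $j<n$ returns the same combination with the coefficient of the $j$-th desired value increased by one. For fixed nonconstant integer polynomials, this gives
$$\mathsf C_{\rm alg}\ge1-1/n\ge \mathsf C_{\rm PIR}(n,r)-n^{-r}.\tag{1}$$

## III. Differentials of Algebraic Answers

### A. Entropies and Dimensions

The first lemma is a standard relation between entropy and Jacobian rank (cf. [12], [13]).

**Lemma 1.** Let $g$ be a list of rational functions over $\mathbb F_q$ in $N$ variables, where $N$, the length, and the degrees are bounded. If its Jacobian has rank $\rho$ and $X$ is uniform, then $\mathrm H(g(X))=\rho\log q+O(1)$ for large enough $p$, whatever values in $\mathbb F_q$ are assigned at poles.

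*Proof:* A nonzero polynomial of bounded degree vanishes with probability $O(1/q)$, and such events change the entropies by $O(1)$. Let $g_1,\dots,g_\rho$ have independent differentials. Complete them by $N-\rho$ variables to a map with nonzero Jacobian determinant. Away from the poles and the zeros of this determinant, its fibers have $O(1)$ points by Bézout's theorem. This gives the lower bound.

In characteristic zero, each remaining $g_i$ is algebraic over $g_1,\dots,g_\rho$. By the compactness theorem, for large $p$ it satisfies an equation of bounded degree over them. Unless the leading coefficient vanishes, this equation leaves $O(1)$ choices for $g_i(X)$. This gives the upper bound. ∎

Fix an algebraic scheme of complexity $d$ whose candidates are a mixed family and possibly one further fixed polynomial. Let $p$ be large, so that in particular the rows have the same dependencies modulo $p$ as over $\mathbb Q$.

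Let $\mathbb K$ be the field of rational functions of the stored symbols. We use the basis $dx$ for additive symbols and $dx/x$ for multiplicative symbols. The space of differentials is then $\Omega=\mathbb K^f\otimes\mathbb K^\lambda$. Let $W_v$ be the span of the differentials of $\Phi_v$. For a row $t$ we have $W_t=t\otimes\mathbb K^\lambda$.

From now on, *dimensions of these spaces are divided by $\lambda$*. Put $W_F=\sum_{t\in F}W_t$, and abbreviate $(U+W_F)/W_F$ as $U/F$.

Let $D_1,\dots,D_n$ be the spans of the differentials of the $n$ answer lists, in uniformly random order, and let $T=\sum_jD_j$. By privacy, each $D_j$ is distributed as one random subspace $D$, whose law does not depend on the demand. Write $\mathbb E_v$ for expectation under demand $v$.

Given the values of the lists, $\Phi_v$ has entropy $O(1)$. Lemma 1 therefore shows that $W_v\subseteq T$ under demand $v$. It also gives
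$$\text{rate}\le\frac1{c_r+\delta}+o(1),\qquad\text{where }\ \delta\triangleq\max_v\mathbb E_v\dim T-c_r.\tag{2}$$

Let $h(F)=\mathbb E\dim D/F$ and $h_m=\sum_{i=1}^{r-m}n^{-i}$. Note that $nh_0=c_r$ and $nh_m=1+h_{m+1}$ for $m<r$. The next lemma is the converse argument of [3], [4], with its slack recorded.

**Lemma 2.** We have $\delta\ge0$. For every independent set $F$ of $m$ rows and every demand $v$,
$$h(F)\ge h_m,\qquad \mathbb E_v\dim T/F\le nh_m+n^m\delta,$$
and $h(F)\le h_m+n^{m-1}\delta$ if $m\ge1$. Moreover, $\mathbb E_a\dim T/F\ge nh_m$ for every row $a$ outside the span of $F$.

*Proof:* For such a row $a$, the inclusion $W_a\subseteq T$ gives
$$nh(F)\ge\mathbb E_a\dim T/F=1+\mathbb E_a\dim T/(F+a)\ge1+h(F+a).\tag{3}$$
Downward induction from $h_r=0$ proves the lower bounds, including $\delta\ge0$.

The upper bound on $\mathbb E_v\dim T/F$ holds for $F=\emptyset$ by definition. If it holds for $F$, then (3) yields $h(F+a)\le h_{m+1}+n^m\delta$. Since $\mathbb E_v\dim T/(F+a)\le nh(F+a)$, it also holds for $F+a$. ∎

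For a row $t$ outside the span of $F$, define
$$N(t|F)=\{c\in\mathbb K^\lambda:\ t\otimes c\in D+W_F\},$$
and define $N_j(t|F)$ from $D_j$ in the same way. This space describes what one answer reveals about $t$ once $F$ is known. Its dimension is $\dim D/F-\dim D/(F+t)$.

**Lemma 3.** Let $F$ be an independent set of $m$ rows, and let the rows $a,b,t$ be pairwise independent modulo its span. Put $\kappa=n^m\delta$. Then:

1. $\mathbb E\dim N(t|F)=n^{m-r}+O(\kappa)$.
2. $\mathbb E\operatorname{dist}\bigl(N(t|F),\ N(t|F+a)\cap N(t|F+b)\bigr)=O(\kappa)$.
3. $\mathbb E_a\operatorname{dist}\bigl(N_1(t|F+a),\ \sum_jN_j(t|F)\bigr)=O(n\kappa)$.

*Proof:* Write $\nu=n^{m-r}$ and work under demand $a$. Let $N^*=\{c:t\otimes c\in T+W_F\}$. This space contains every $N_j(t|F+a)$, and its dimension is $\dim T/F-\dim T/(F+t)$. Lemma 2 gives
$$\mathbb E\dim N(t|F)\ge\nu-\kappa,\quad \mathbb E\dim N(t|F+a)\ge n\nu-n\kappa,\quad \mathbb E_a\dim N^*\le n\nu+\kappa.\tag{4}$$

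The kernel of the sum map $\bigoplus_jD_j/(F+b)\to T/(F+b)$ has expected dimension at most $n\kappa$, again by Lemma 2. The map $c\mapsto t\otimes c$ is injective modulo $W_{F+b}$. Hence any subspaces $L_j\subseteq N_j(t|F+b)$ satisfy
$$\sum_j\mathbb E_a\dim L_j\le\mathbb E_a\dim\sum_jL_j+n\kappa.\tag{5}$$

Take $L_j=N_j(t|F+a)\cap N_j(t|F+b)\subseteq N^*$. Then (4) and (5) give $\mathbb E\dim L_j\le\nu+2\kappa$. Since $N_j(t|F)\subseteq L_j$, the first two claims follow.

Now take $L_j=N_j(t|F)$ in (5). Both spaces in the third claim lie in $N^*$ and have expected dimension at least $n\nu-2n\kappa$. Comparison with (4) proves the claim. ∎

For a line $\mathbf t=(t_1,\dots,t_4)$ over $G$, define the *defect*
$$\operatorname{def}(D;G,\mathbf t)=\sum_{i,j\in[4]}e\bigl(N(t_i|G),N(t_j|G)\bigr)+e\Bigl(\bigcap_{i=1}^3(D+W_{G+t_i}),\ D+W_G\Bigr).$$

**Corollary 1.** $\mathbb E\operatorname{def}(D;G,\mathbf t)=O(n^{|G|}\delta)$.

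*Proof:* Let $t,t',a,b$ be the four rows in any order. The rows $t$ and $t'$ are proportional modulo $G+a$, so $N(t|G+a)=N(t'|G+a)$. The same holds for $b$. By Lemma 3(2), $N(t|G)$ and $N(t'|G)$ are close to the same intersection, which bounds the first term.

Modulo $D+W_G$, every element of the triple intersection has the form $t_1\otimes c$ with $c\in N(t_1|G+t_2)\cap N(t_1|G+t_3)$. It lies in $D+W_G$ exactly when $c\in N(t_1|G)$. So Lemma 3(2) also bounds the second term. ∎

### B. Level Sets over the Complex Numbers

In this subsection, $D$ is spanned by the differentials of a fixed list of rational functions over $\mathbb C$. Denote the additive coordinates by $x$ and the multiplicative ones by $z$. At a point $y$, we obtain a subspace $D(y)$ of
$$E=\mathbb C^f\otimes\mathbb C^\lambda=E_{\rm a}\oplus E_{\rm m},$$
where $E_{\rm a}$ is spanned by the forms $dx$ and $E_{\rm m}$ by the forms $dz/z$. Elements of $E$ are differentials of linear functions of $(x,\log z)$.

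We work on a small ball $\mathcal O$ on which $\log z$ is defined and the rational functions are regular. We also require that the finitely many subspaces formed from them by sums, intersections, and preimages vary holomorphically and have their generic dimensions. Such a ball only has to avoid a hypersurface. The level sets of the list in $\mathcal O$ are manifolds with tangent spaces $D(y)^\perp$.

Call $S\subseteq E$ *split* if $S=S_{\rm a}\oplus S_{\rm m}$, where $S_{\rm a}\subseteq E_{\rm a}$, and $S_{\rm m}\subseteq E_{\rm m}$ has a rational basis. The second half of the next proof is a standard use of the Ax–Schanuel theorem (cf. [14]).

**Lemma 4.** Let $Z_1,Z_2,Z_3\subseteq E$ be fixed subspaces such that each $D\cap Z_i$ has constant dimension on $\mathcal O$. Let $P_i(y)\subseteq E$ be a subspace that depends only on $D(y)\cap Z_i$. Suppose that, throughout $\mathcal O$,
$$\bigcap_{i=1}^3(D+Z_i)\approx D,\qquad P_1\approx P_2\approx P_3,\qquad P_1\subseteq D.$$
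Then for every $y_0\in\mathcal O$ there are $y\in\mathcal O$ and a split subspace $S$ such that
$$P_1(y)\approx P_1(y_0)\lesssim S\lesssim D(y).$$

*Proof:* The statement is unaffected by normalization, so we use ordinary dimensions. Let $Y$ be the level set through $y_0$, restricted to a neighborhood of $y_0$, and put $P=P_1(y_0)$.

Let $\pi_i$ be the linear map of $(x,\log z)$ given by a basis of $Z_i$. It has constant rank on $Y$, and its fibers in $Y$ have tangent spaces $K_i=(D+Z_i)^\perp$. Locally, $D(y)\cap Z_i$ is the conormal space of the manifold $\pi_i(Y)$ at $\pi_i(y)$. Therefore $P_i$ is locally constant along these fibers.

By assumption, $K_1+K_2+K_3$ has codimension $O(\eta)$ in the tangent space of $Y$. Choose holomorphic vector fields, each tangent to some $K_i$, whose values at $y_0$ form a basis of this sum. Compose their flows, first those in $K_1$, then those in $K_2$, and then those in $K_3$. This parametrizes a submanifold $Y'\subseteq Y$ of codimension $O(\eta)$. Each of its points is reached from $y_0$ by three moves, and the $i$-th move preserves $P_i$. Hence $P_1(y)\approx P$ on $Y'$.

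It follows that $P\lesssim D(y)$ on $Y'$. The linear map given by a basis of $P$ therefore has rank $O(\eta)$ on $Y'$. Near a point of maximal rank, one of its fibers is a connected manifold $Y''$ of codimension $\epsilon=O(\eta)$ in $Y$. All forms in $P$ vanish on $Y''$.

Let $S_{\rm a}$ consist of the forms in $E_{\rm a}$ that vanish on $Y''$. Let $S_{\rm m}$ be spanned by the rational forms in $E_{\rm m}$ that vanish on $Y''$, and let $\rho$ be its codimension in $E_{\rm m}$. Then $\rho$ of the functions $\log z$ are linearly independent over $\mathbb Q$ modulo constants on $Y''$. The Ax–Schanuel theorem gives $\operatorname{trdeg}\mathbb C(z,\log z)\ge\rho+\operatorname{rank}(dz)$ on $Y''$. Adjoining $x$ raises the transcendence degree by at least $\dim Y''-\operatorname{rank}(dz)$. Thus
$$\operatorname{trdeg}\mathbb C(x,z,\log z)\ge\rho+\dim Y''.\tag{6}$$

On the other hand, $Y$ lies in an algebraic variety of the same dimension, so $\operatorname{trdeg}\mathbb C(x,z)\le\dim Y''+\epsilon$. Let $j$ be the dimension of the image of $P$ in $E_{\rm m}/S_{\rm m}$. Each form in $P$ gives a relation $\alpha\cdot x+\beta\cdot\log z=\text{const}$ on $Y''$. Hence adjoining $\log z$ to $\mathbb C(x,z)$ raises the transcendence degree by at most $\rho-j$. Comparison with (6) gives $j\le\epsilon$.

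If the multiplicative part of a form in $P$ lies in $S_{\rm m}$, then its additive part vanishes on $Y''$. So $S=S_{\rm a}\oplus S_{\rm m}$ satisfies $e(P,S)\le\epsilon$. Finally, at any $y\in Y''$, the space $S$ annihilates a subspace of codimension $\epsilon$ in $D(y)^\perp$. Hence $e(S,D(y))\le\epsilon$. ∎

**Corollary 2.** Let $\mathbf s$ be a line of monomials over $G$, and let $\eta=\operatorname{def}(D;G,\mathbf s)$. There is a fixed subspace $U\subseteq\mathbb C^\lambda$ with $N(s_i|G)(y)\approx U$ for all $y\in\mathcal O$ and $i\in[4]$.

*Proof:* The space $D+W_G$ is also spanned by differentials of rational functions. Apply Lemma 4 to it with $Z_i=W_{s_i}$ and $P_i=s_1\otimes N(s_i|G)$. The space $U=\{c:s_1\otimes c\in S\}$ has a rational basis, and
$$N(s_1|G)(y_0)\lesssim U\lesssim N(s_1|G)(y)\approx N(s_1|G)(y_0).$$
Thus, for an absolute constant $C$, the ball is covered by the sets
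$$\{y_0:\operatorname{dist}(N(s_1|G)(y_0),U)\le C\eta\},$$
where $U$ ranges over the countably many rational subspaces. Each set is closed and analytic, because it is defined by an upper bound on a rank. By Baire's theorem, one of them has an interior point, and so it equals $\mathcal O$. The other three spaces $N(s_i|G)$ are within distance $\eta$ of $N(s_1|G)$. ∎

## IV. Achievable Scheme

### A. A Scheme for Private Linear Computation

The following result is due to Sun and Jafar [1]. We need exact recovery for every input, so we include a coordinate-free version of their construction.

**Lemma 5.** Let $\mathcal V$ be an $r$-dimensional space of linear forms over a finite field $\mathbb F$. With $\lambda=n^r$, any nonzero $\theta\in\mathcal V$ can be computed privately, on all inputs, by downloading $c_r\lambda$ symbols.

*Proof:* Elements of $\mathcal V\otimes\mathbb F^\lambda$ are linear functions of the data. Define $\partial:\Lambda^b\mathcal V\to\mathcal V\otimes\Lambda^{b-1}\mathcal V$ by
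$$\partial(v_1\wedge\dots\wedge v_b)=\sum_i(-1)^{i-1}v_i\otimes(v_1\wedge\dots\wedge\widehat{v_i}\wedge\dots\wedge v_b).$$
Consider words $w$ over $[n]$ of length $b\in[r]$ in which consecutive letters differ. Let $w^-$ be $w$ without its last letter. For each word ending in $j$, database $j$ receives a linear map $\iota_w:\Lambda^{b-1}\mathcal V\to\mathbb F^\lambda$. It returns the values of $(\mathrm{id}\otimes\iota_w)\partial$ on a basis of $\Lambda^b\mathcal V$. The download is $\sum_bn(n-1)^{b-1}\binom rb=c_r\lambda$.

The user writes $\mathcal V=\langle\theta\rangle\oplus\mathcal V'$. The space $\bigoplus_w\Lambda^{|w|-1}\mathcal V'$ has dimension $n^r$. The user picks a uniformly random isomorphism from it to $\mathbb F^\lambda$, with components $\sigma_w$. For $\xi\in\Lambda^{b-1}\mathcal V'$ and $\xi'\in\Lambda^{b-2}\mathcal V'$, set
$$\iota_w(\xi+\theta\wedge\xi')=\sigma_w(\xi)+\sigma_{w^-}(\xi'),$$
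where terms involving $w^-$ are omitted if $b=1$.

The words ending in $j$ and their truncations $w^-$ are all distinct. Hence the query to database $j$ is a uniformly random injection from a fixed space, whatever $\theta$ is.

For recovery, the answer for $w$ at $\theta\wedge\xi$ is $\theta\otimes\sigma_w(\xi)-(\mathrm{id}\otimes\sigma_{w^-})\partial\xi$. Adding the answer for $w^-$ at $\xi$ leaves $\theta\otimes\sigma_w(\xi)$. These elements span $\theta\otimes\mathbb F^\lambda$. ∎

### B. Private Computation of Sums and Monomials

Let $\beta$ be the largest sum of absolute values in a row, and let $M=2\beta p$. Choose a prime $\ell$ with $M^k<\ell\le2M^k$, and fix a basis of $\mathbb F_q$ over $\mathbb F_p$.

**Algorithm 1** (scheme for a mixed family).

1. Each database replaces every additive symbol, with coordinates $x_0,\dots,x_{k-1}\in\{0,\dots,p-1\}$, by the integer $\sum_ix_iM^i$.
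2. It replaces every multiplicative symbol $z$ by $\operatorname{dlog}z$, or by $0$ if $z=0$.
3. The scheme of Lemma 5 is run on these integers over $\mathbb F_\ell$, with $\mathcal V$ the span of the rows.
4. Database 1 also sends one bit per multiplicative symbol, stating whether it is zero.

**Theorem 1.** For every fixed mixed family of rank $r$, we have $\mathsf C_{\rm PC}\to\mathsf C_{\rm PIR}(n,r)$ as $p\to\infty$. Algorithm 1 achieves this limit.

*Proof:* Privacy follows from Lemma 5. Applying any row to the lifted symbols gives an integer of absolute value less than $M^k/2$, so its residue modulo $\ell$ determines it.

For a linear form, this integer is $\sum_iy_iM^i$ with $|y_i|<M/2$. It determines the $y_i$, and their residues modulo $p$ are the coordinates of the desired value. For a monomial, Step 4 tells the user whether the value is zero. If it is not, the integer is its discrete logarithm modulo $q-1$.

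The download is
$$c_r\lambda\log\ell+O(1)=c_r\lambda\log q\,\bigl(1+O(1/\log p)\bigr).$$
By [7, Thm. 1], a fixed set of monomials of rank $\rho$ has entropy $\rho\log q+O(1)$. In particular, every candidate has entropy $\log q-O(1)$, which proves achievability.

For the converse, take $r$ independent rows $v_1,\dots,v_r$. The two groups of messages are independent, so for large $p$ these candidates have joint entropy $r\log q-O(1)$ per subpacket. The bound of [4, Thm. 1] gives
$$\Delta\ge\sum_{i=1}^rn^{1-i}\,\mathrm H(\Phi_{v_i}\mid\Phi_{v_1},\dots,\Phi_{v_{i-1}})=\lambda\bigl(c_r\log q-O(1)\bigr).\qquad∎$$

If the linear forms and monomials share messages, each shared symbol can be lifted twice. The rate $\mathsf C_{\rm PIR}(n,\operatorname{rank}\mathsf A+\operatorname{rank}\mathsf B)$ is then still achievable as $p\to\infty$, although we do not claim that it is optimal.

## V. Converse for Algebraic Schemes

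Each proof below establishes an inequality among finitely many dimensions, for boundedly many lists of complexity $d$. These dimensions are determined by ranks of matrices of rational functions of bounded degree. The inequality is therefore a first-order statement about the coefficients of the lists. By the Lefschetz principle, it suffices to prove it over $\mathbb C$. Only the required size of $p$ depends on $d$.

**Theorem 2.** There is an absolute constant $\gamma>0$ such that, for every $n\ge2$ and every fixed mixed family of rank $r$ in which both $\mathsf A$ and $\mathsf B$ are rich,
$$\mathsf C_{\rm PIR}(n,r)-n^{-r}\le\mathsf C_{\rm alg}\le\mathsf C_{\rm PIR}(n,r)-\gamma n^{-r}.$$

*Proof:* The lower bound is (1). By (2), and since $1\le c_r\le2$, it suffices to show that $n^{-r}=O(\delta)$ for large $p$.

Take the union $G$ of the two sets of rows given by richness, and let $m=|G|$. There is a line $\mathbf t$ of linear forms over $G$ and a line $\mathbf s$ of monomials over $G$. Put $s=s_1$. Then $\mathbf t$ is also a line over $G+s$.

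Draw $D$. For each $i\in[3]$, draw a tuple $(D_{i1},\dots,D_{in})$ for demand $t_i$, conditioned on $D_{i1}=D$. Privacy ensures that each tuple has its usual law. Write $N_{ij}$ for the spaces defined from $D_{ij}$. Let $\eta$ be the sum of the following quantities, where $i,l\in[3]$ and $j\in[n]$:

- (a) $\operatorname{def}(D;G,\mathbf t)$ and $\operatorname{def}(D;G+s,\mathbf t)$;
- (b) $e\bigl(N(s|G+t_i)\cap N(s|G+t_l),\ N(s|G)\bigr)$ for $i\ne l$;
- (c) $\operatorname{dist}\bigl(N(s|G+t_i),\ \sum_jN_{ij}(s|G)\bigr)$;
- (d) $\operatorname{def}(D_{ij};G,\mathbf s)$.

By Lemma 3 and Corollary 1, $\mathbb E\eta=O(n^{m+1}\delta)$. We claim that every outcome satisfies
$$\dim N(t_1|G+s)-\dim N(t_1|G)=O(\eta).\tag{7}$$
Taking expectations and using Lemma 3(1) then gives $(n-1)n^{m-r}=O(n^{m+1}\delta)$, as required. It remains to prove (7) over $\mathbb C$, on a ball $\mathcal O$ as in Section III-B.

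*Step 1: fixed subspaces.* Apply Corollary 2 to each $D_{ij}$ and add the errors, which are counted in (d). By (c), there are fixed subspaces $U_i\subseteq\mathbb C^\lambda$ with $N(s|G+t_i)\approx U_i$ throughout $\mathcal O$. Put
$$\bar D=D+W_G,\qquad Z_i=W_{t_i}+s\otimes U_i.$$
Since $s\otimes N(s|G+t_i)\subseteq\bar D+W_{t_i}$, we have $\bar D+Z_i\approx\bar D+W_{t_i}$. Hence (a) gives $\bigcap_i(\bar D+Z_i)\approx\bar D$. Shrink $\mathcal O$ so that each $\bar D\cap Z_i$ has constant dimension.

*Step 2: forms that mix the two groups.* Rescale $t_1,t_2,t_3$ by nonzero rationals so that their sum lies in the span of $G$. This changes none of the spaces above. Consider vectors $(c,b_1,b_2,b_3)\in(\mathbb C^\lambda)^4$ with $b_1+b_2+b_3=0$, and the conditions
$$t_i\otimes c-s\otimes b_i\in\bar D,\qquad i\in[3].\tag{8}$$
Any two of these conditions imply the third. Let $\Gamma^*$ be the space on which all three hold.

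Let $\Gamma_i$ be the space on which the $i$-th condition holds and $b_l\in U_l$ for all $l\in[3]$. It depends only on $\bar D\cap Z_i$. Define $\Gamma_i'$ in the same way with $N(s|G+t_l)$ in place of $U_l$. Then $\Gamma_i\approx\Gamma_i'\supseteq\Gamma^*$.

We show that $\Gamma_1'\approx\Gamma^*$. On $\Gamma_1'$ we have $c\in N(t_1|G+s)$. By (a), the requirement $c\in N(t_2|G+s)$ defines a subspace $\Gamma''\subseteq\Gamma_1'$ of codimension $O(\eta)$. For a vector in $\Gamma''$, there is $b_2'$, unique modulo $N(s|G)$, with $t_2\otimes c-s\otimes b_2'\in\bar D$.

Both $b_2$ and $b_2'$ lie in $N(s|G+t_2)$. Adding the first condition in (8) to the condition on $b_2'$ gives $b_1+b_2'\in N(s|G+t_3)$, and $b_1+b_2=-b_3$ lies there too. Thus $b_2-b_2'$ defines a linear map
$$\Gamma''\longrightarrow\bigl(N(s|G+t_2)\cap N(s|G+t_3)\bigr)\big/N(s|G).$$
Its kernel is $\Gamma^*$, and its target has dimension at most $\eta$ by (b). The argument is symmetric in the three indices, so $\Gamma_i\approx\Gamma^*$ for every $i$.

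*Step 3: separating the two groups.* Let $P_i$ be the image of $\Gamma_i$ under
$$(c,b_1,b_2,b_3)\mapsto t_1\otimes c-s\otimes b_1.$$
All hypotheses of Lemma 4 now hold for $\bar D$. At some point $y$, there is a split subspace $S$ with $P_1\lesssim S\lesssim\bar D$.

The projection onto $E_{\rm a}$ maps $S$ into itself. So the projection of $P_1$ is contained in $\bar D$ up to dimension $O(\eta)$. By Step 2, this projection is within $O(\eta)$ of $t_1\otimes L$, where $L$ is the space of first coordinates $c$ of $\Gamma^*$. By the definition of $\Gamma^*$ and by (a),
$$L=N(t_1|G+s)\cap N(t_2|G+s)\approx N(t_1|G+s).$$
Therefore $t_1\otimes N(t_1|G+s)\lesssim\bar D$ at $y$. This says that $N(t_1|G+s)\lesssim N(t_1|G)$, which proves (7). ∎

As an example, take $n=2$ and the eight candidates
$$X_1,\quad X_2,\quad X_1+X_2,\quad X_1+2X_2,\quad X_3,\quad X_4,\quad X_3X_4,\quad X_3X_4^2.$$
As $p\to\infty$, the rate of [6, Thm. 2] tends to $128/251$, or about $0.510$. Algorithm 1 achieves the limiting capacity $8/15$, or about $0.533$, with $\lambda=16$. By Theorem 2, $\mathsf C_{\rm alg}<8/15$.

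The same method shows how far the result of [7] can be extended by algebraic schemes.

**Theorem 3.** Let $n,f\ge2$. Take a fixed set of monomials that contains all $X_i$, as well as $X_iX_j$ and $X_iX_j^2$ for all $i<j$. Add one fixed nonconstant polynomial $\varphi\in\mathbb Z[X_1,\dots,X_f]$. If $\varphi$ is a polynomial in a single monomial, then $\mathsf C_{\rm alg}=\mathsf C_{\rm PIR}(n,f)$. Otherwise,
$$\mathsf C_{\rm alg}\le\mathsf C_{\rm PIR}(n,f)-\gamma'n^{-f}$$
for an absolute constant $\gamma'>0$.

*Proof:* All messages are multiplicative, and $r=f$. In the first case, the user retrieves the underlying monomial with the scheme of [7, Sec. IV-B] and evaluates $\varphi$. That scheme is algebraic, and its download per subpacket is $(c_f+o(1))\log q$ as $p\to\infty$. Each candidate has entropy $\log q-O(1)$ by Lemma 1. The matching converse is (2) with $\delta\ge0$.

In the second case, two exponent vectors of $\varphi$ are linearly independent. Hence, for some $i<j$, the polynomials $x_i\partial_i\varphi$ and $x_j\partial_j\varphi$ are linearly independent over $\mathbb C$. Let $G$ consist of the other $f-2$ messages, and let $\mathbf s$ be the line $X_i,X_j,X_iX_j,X_iX_j^2$ over $G$. For $l\in[3]$, the rows $G+s_l+s_4$ span the whole space, so
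$$D+W_{G+s_l}=W_{G+s_l}+s_4\otimes N(s_4|G+s_l).\tag{9}$$

As before, complete $D$ to tuples for the demands $s_1,s_2,s_3$. Let $\eta$ be the sum of $\operatorname{def}(\,\cdot\,;G,\mathbf s)$ over their members and of the three distances in Lemma 3(3) with $F=G$, $t=s_4$, and $a=s_l$. Then $\mathbb E\eta=O(n^{f-1}\delta)$.

Over $\mathbb C$, Corollary 2 shows that each space in (9) stays within $O(\eta)$ of a fixed subspace on $\mathcal O$. By the definition of the defect, $D+W_G$ is within $\eta$ of their intersection. So it also stays within $O(\eta)$ of a fixed subspace.

Apply this to all $n$ members of a tuple for the demand $\varphi$. If $\eta'$ is the sum of their errors, then $\mathbb E\eta'=O(n^f\delta)$, and
$$\operatorname{dist}\bigl(T(y)+W_G,\ T(y')+W_G\bigr)=O(\eta')\qquad\text{for all }y,y'\in\mathcal O.$$
Choose $y,y'$ so that the ratio $x_i\partial_i\varphi/(x_j\partial_j\varphi)$ is defined and takes different values at the two points in every subpacket. Then $W_\varphi(y)+W_\varphi(y')+W_G=E$. Since $W_\varphi\subseteq T$, we obtain
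$$2\le\dim T/G+O(\eta').$$
This inequality transfers to large $p$. By Lemma 2, the expectation of its right-hand side is at most $1+1/n+O(n^f\delta)$. Hence $n^{-f}=O(\delta)$, and (2) completes the proof. ∎

In particular, adding $X_1+X_2$ to $X_1,X_2,X_1X_2,X_1X_2^2$ strictly lowers the algebraic capacity.

## VI. Conclusion

We determined the limiting capacity, as $p\to\infty$, for fixed integer linear forms and monomials in disjoint sets of messages. When both parts are rich, a scheme that computes discrete logarithms outperforms all algebraic schemes of bounded complexity, and the gap has order exactly $n^{-r}$. We also characterized the polynomials that such schemes can add to a basic set of monomials without loss.

The converses do not cover algebraic schemes whose degree or subpacketization grows with $q$, apart from repetition followed by compression. In fixed characteristic, the lift in Algorithm 1 has a constant-factor overhead, and we do not know whether the PIR capacity can be approached for rich mixed families.
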